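\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\one{\mathbbm{1}}
\def\Safe{\mathcal{S}_{\text{safe}}}

\begin{document}

\title{A Sharp Safety Floor for Policy Gradients with Probabilistic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how safe a Gaussian policy can become when it is trained, at a constant step size, with the stochastic gradient of the probability of remaining in a safe set. For the estimate of Chen, Subramanian and Paternain, we prove an explicit lower bound on the long-run fraction of unsafe episodes. It holds in every environment in which safe episodes use bounded actions, from every initial policy, and even with an exact critic. The bound is nearly linear in the ratio of exploration noise to action range, although the best policy may fail with probability exponentially small in the inverse square of that ratio. An example shows that its leading constant is optimal. On convex problems we also show that every nonzero constant baseline drives the fraction of unsafe episodes to one, while comparing two episodes makes it exponentially small.
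\end{abstract}

\begin{IEEEkeywords}
reinforcement learning, probabilistic constraint, policy gradient, constant step size, lower bound
\end{IEEEkeywords}

\section{Introduction}
Reinforcement learning (RL) on physical systems often requires that entire trajectories stay in a safe set with high probability. Chen, Subramanian and Paternain~\cite{chen23} gave a likelihood-ratio expression for the gradient of this probability and used it, with a constant step size, to train Gaussian policies for navigation. They left open the improvement of the estimate and the convergence of the resulting algorithm. They later reduced the variance with a critic~\cite{chen24}. For a related method, Mestres et al.~\cite{mestres} bound constraint violations during training from above, in terms of the bias and the batch size.

The weakness identified in~\cite{chen23} is that the estimate vanishes on unsafe episodes. We show that a different property limits the attainable safety: the estimate does \emph{not} vanish on safe ones. While all episodes are safe, the parameters perform a random walk. Only failures can contain this walk, so failures must keep occurring at a rate that we can compute.

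Constant steps need not prevent convergence. With softmax policies, the gradient bandit algorithm finds the optimum for every step size~\cite{mei}. For Gaussian policies, Han and Yang~\cite{han} analyze the noise-to-signal ratio of REINFORCE near optima. Kumar et al.~\cite{kumar} report collapses near reward discontinuities in experiments, and it is known that baselines affect more than the variance~\cite{chung}. Recent lower bounds for policy gradients~\cite{paczolay,cesani} concern sample complexity on constructed instances. The stationary behavior of constant-step stochastic gradient methods is well understood under strong convexity~\cite{dieuleveut}. None of these works gives a lower bound on the frequency of failure in an arbitrary given environment.

Our starting point is the balance between gradient and noise in the squared norm of the parameters. Yaida~\cite{yaida} states it as a fluctuation-dissipation relation, assuming a stationary distribution. We bound the restoring effect of the gradient by the failure probability alone, for arbitrary dynamics and state feedback. We also remove any assumption of stationarity or bounded iterates.

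Section~\ref{sec_problem} describes the setting and Section~\ref{sec_floor} proves the main result. Section~\ref{sec_tight} shows that it is sharp, and Section~\ref{sec_baselines} studies the effect of baselines. Section~\ref{sec_example} evaluates the bound on the navigation task of~\cite{chen23}.

\section{Problem Formulation}\label{sec_problem}
Consider a Markov decision process with an arbitrary state space, actions in $\Real^m$, horizon $T$ and safe set $\Safe$. Define
\begin{equation}
G=\prod_{t=0}^{T}\one(S_t\in\Safe),\qquad F(\theta)=1-\E_\theta[G].
\end{equation}
The policy $\pi_\theta$ is $(1-\delta)$-safe in the sense of~\cite{chen23} when $F(\theta)\le\delta$. As in the experiments of that work, it is Gaussian with a mean that is linear in features $x(s)\in\Real^d$:
\begin{equation}
A_t=\mu_t+\sigma\xi_t,\qquad \mu_t=\theta^\top x_t,\qquad x_t=x(S_t).
\end{equation}
Here $\theta\in\Real^{d\times m}$ and the $\xi_t$ are independent standard Gaussian vectors. We measure actions and parameters in units of $\sigma$, so that $A_t=\mu_t+\xi_t$. Norms and inner products are Euclidean, also for matrices. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

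We consider the unbiased estimates of $-\nabla F$ given by
\begin{equation}\label{eq_g}
g=\sum_{t=0}^{T-1}w_t\,x_t\xi_t^\top .
\end{equation}
The choice $w_t=G$ is the estimate of~\cite{chen23}. The choice $w_t=\E[G\mid S_0,A_0,\dots,S_t,A_t]$ is the actor-critic estimate of~\cite{chen24} with an exact critic.

With step size $\eta$, penalty $\lambda$ and value function $V$, the update of~\cite{chen23} reads, in our units,
\begin{equation}\label{eq_full}
\theta_{k+1}=\theta_k+\alpha\big(g_k+\lambda^{-1}\hat\nabla V(\theta_k)\big),\qquad \alpha=\eta\lambda/\sigma^2 .
\end{equation}
Our main object is the version that pursues safety alone,
\begin{equation}\label{eq_update}
\theta_{k+1}=\theta_k+\alpha g_k ,
\end{equation}
where $g_k$ is computed from a fresh episode of $\pi_{\theta_k}$. We return to \eqref{eq_full} in Corollary~\ref{cor_reward}.

\begin{assumption}\label{ass}
The features satisfy $|x(s)|^2\le\bar\kappa$ for all $s$ and $|x(s)|^2\ge\kappa>0$ for $s\in\Safe$. Almost surely, $G=1$ implies $\sum_{t<T}|A_t|^2\le R^2$.
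\end{assumption}
The last condition holds, for instance, for an integrator with a bounded safe set, whatever the obstacles.

\begin{definition}
Let $\langle h\rangle_n=\frac1n\sum_{k<n}\E[h(\theta_k)]$. The lower and upper long-run failure rates are $\underline\delta=\liminf_n\langle F\rangle_n$ and $\overline\delta=\limsup_n\langle F\rangle_n$.
\end{definition}

We denote the drift of a function $h$ by $\Delta h(\theta)=\E[h(\theta_1)\mid\theta_0=\theta]-h(\theta)$. Summing over iterations gives
\begin{equation}\label{eq_tel}
\langle\Delta h\rangle_n=\big(\E[h(\theta_n)]-h(\theta_0)\big)/n .
\end{equation}
One would like $\overline\delta$ to be comparable to $F^\star=\inf_\theta F(\theta)$. The next section gives a lower bound that does not involve $F^\star$.

\section{The Floor on the Failure Rate}\label{sec_floor}
The following function measures how strongly a failure probability $\delta$ can pull the parameters back:
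\begin{equation}
\psi(\delta)=\delta\big(R\sqrt{2L}+5L\big),\qquad L=\log(2e/\delta),
\end{equation}
with $\psi(0)=0$. It is increasing and concave on $[0,1]$, because $\delta L$ is and because $\delta\sqrt L$ is the geometric mean of $\delta$ and $\delta L$.

\begin{theorem}\label{thm_floor}
Let Assumption~\ref{ass} hold, let $\alpha>0$, and let $\delta_0\in(0,1)$ be the unique solution of
\begin{equation}\label{eq_floor}
2\psi(\delta_0)=\alpha mT\big(\kappa-5\bar\kappa\sqrt{\delta_0}\big).
\end{equation}
For either estimate in \eqref{eq_g} and every $\theta_0$, the update \eqref{eq_update} has $\underline\delta\ge\delta_0$. Moreover, almost surely, the fraction of unsafe episodes among the first $n$ has limit inferior at least $\delta_0$.
\end{theorem}

\begin{proof}
The drift of the squared norm is
\begin{equation}\label{eq_virial}
\Delta|\theta|^2=2\alpha\,\E[\theta\cdot g]+\alpha^2\,\E|g|^2 .
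\end{equation}
Lemmas~\ref{lem_pull} and~\ref{lem_noise} bound the two terms on the right from below. Lemma~\ref{lem_growth} bounds the time average of the left side from above. Let $\mathcal F_t$ be generated by $S_0,A_0,\dots,S_t$, and let $Q_t=\sum_{u<t}|A_u|^2$.

\begin{lemma}\label{lem_pull}
For every $\theta$ it holds that $\E[\theta\cdot g]\ge-\psi(F(\theta))$.
\end{lemma}
\begin{proof}
For both estimates, the tower property gives $\E[\theta\cdot g]=\E[G\sum_t\mu_t\cdot\xi_t]$. Let $W_t=\sqrt{(R^2-Q_t)_+}$, and let $\bar\mu_t$ be the projection of $\mu_t$ onto the centered ball of radius $W_t$. Both are $\mathcal F_t$-measurable.

We first bound the effect of this projection. Let $B_t=\{Q_t\le R^2,\ |\mu_t|>W_t\}$. On $B_t$ put $h_t=|\mu_t|-W_t$ and $N_t=\xi_t\cdot\mu_t/|\mu_t|$, which is standard Gaussian given $\mathcal F_t$. Then $(\mu_t-\bar\mu_t)\cdot\xi_t=h_tN_t$ and $|A_t|\ge|\mu_t|+N_t$.

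The event $B_t\cap\{N_t\ge0\}$ implies $Q_t\le R^2<Q_{t+1}$. These events are therefore disjoint and force $G=0$, so $\sum_t\Prob(B_t)\le2F$. If instead $G=1$, then $\mu_t=\bar\mu_t$ off $B_t$ and $N_t\le-h_t$ on $B_t$. Since $h\varphi(h)\le1/4$ for all $h$,
\begin{equation}\label{eq_clip}
\E\Big[G\sum_t(\mu_t-\bar\mu_t)\cdot\xi_t\Big]\ge-\sum_t\E[\one_{B_t}h_t\varphi(h_t)]\ge-\frac F2 .
\end{equation}

Next consider the martingale $M_t=\sum_{u<t}\bar\mu_u\cdot\xi_u$ and its variance process $U_t=\sum_{u<t}|\bar\mu_u|^2$. Using $\xi_t=A_t-\mu_t$ and $\bar\mu_t\cdot\mu_t\ge|\bar\mu_t|^2$, we have
\[
|\bar\mu_t|^2+2\bar\mu_t\cdot\xi_t\le2\bar\mu_t\cdot A_t-|\bar\mu_t|^2\le|A_t|^2 .
\]
Hence $U_t+2M_t\le Q_t$. Whenever $\bar\mu_t\ne0$ it follows that
\[
U_{t+1}\le U_t+R^2-Q_t\le R^2-2M_t .
\]
In particular, $U_t\le R^2+2y$ at the first time that $|M_t|\ge y>0$. Apply optional stopping to $\exp(\pm sM_t-s^2U_t/2)$ with $s=y/(R^2+2y)$ to obtain
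\[
\Prob(|M_T|\ge y)\le2\exp\Big(-\frac{y^2}{2(R^2+2y)}\Big).
\]
The right side is at most $u$ at $y(u)=R\sqrt{2\log(2/u)}+4\log(2/u)$. Since $\E M_T=0$ and $\Prob(G=0)=F$,
\[
-\E[GM_T]=\E[(1-G)M_T]\le\int_0^Fy(u)\,du .
\]
The mean of $\log(2/u)$ on $(0,F)$ is $L=\log(2e/F)$. By Jensen's inequality the integral is at most $F(R\sqrt{2L}+4L)$. Combining this with \eqref{eq_clip} and $L\ge1/2$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem_noise}
For every $\theta$ it holds that $\E|g|^2\ge mT(\kappa-5\bar\kappa\sqrt{F(\theta)})$.
\end{lemma}
\begin{proof}
Let $Z_t=x_t\xi_t^\top$ and $Z=\sum_tZ_t$. We claim that
\begin{equation}\label{eq_second}
\E|g|^2\ge\E|Z|^2-\E\Big[(1-G)\Big(|Z|^2+\sum_t|Z_t|^2\Big)\Big].
\end{equation}
This is immediate when $g=GZ$. For the critic, start from $|g|^2\ge|Z|^2-2(Z-g)\cdot Z$. The term $\E[(1-w_t)Z_t\cdot Z_u]$ vanishes for $u>t$ and equals $\E[(1-G)Z_t\cdot Z_u]$ for $u\le t$. Summing gives \eqref{eq_second}.

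The $Z_t$ are martingale differences, so $\E|Z|^2=m\sum_t\E|x_t|^2\ge mT\kappa(1-F)$. Given $\mathcal F_t$, the matrix $Z_t$ is centered Gaussian with second moment at most $v=m\bar\kappa$. Thus, for $\mathcal F_t$-measurable $Y$,
\[
\E\big[|Y+Z_t|^4\mid\mathcal F_t\big]\le|Y|^4+6v|Y|^2+3v^2 .
\]
This gives $\E|Z_t|^4\le3v^2$ and, by induction, $\E|Z|^4\le3v^2T^2$. By Cauchy--Schwarz the last term of \eqref{eq_second} is at most $2\sqrt{3F}\,vT$. The result follows from $1+2\sqrt3<5$.
\end{proof}

The next lemma is needed because the visited features may be degenerate, so safe policies need not have bounded parameters.

\begin{lemma}\label{lem_growth}
It holds that $\limsup_n\sup_{\theta_0}\langle\Delta|\theta|^2\rangle_n\le0$.
\end{lemma}
\begin{proof}
Call step $t$ \emph{active} if $Q_{t+1}\le R^2$. On other steps $w_t=0$. On active steps $|\mu_t|\le R+|\xi_t|$. Hence $Y_k=|\theta_{k+1}|^2-|\theta_k|^2$ is bounded in absolute value by a fixed quadratic polynomial in the $|\xi_t|$. So $\E Y_k^2\le C^2$ for a constant $C$ independent of $k$ and $\theta_0$.

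Let $\mathcal V_{k,\ell}\subseteq\Real^d$ be the span of the features of the active steps in episodes $k-\ell,\dots,k-1$. Let $\Pi_{k,\ell}$ be the orthogonal projection onto it. Fix $\varepsilon>0$. We claim that there are numbers $M(\ell)$, independent of $k\ge\ell$ and $\theta_0$, with
\begin{equation}\label{eq_tight}
\Prob\big(|\Pi_{k,\ell}\theta_k|>M(\ell)\big)\le\varepsilon .
\end{equation}

To see this, let $X\in\Real^{T\times d}$ have row $x_t^\top$ if step $t$ is active and a zero row otherwise. On $\{Q_j\le R^2\}$, the likelihood ratio of the first $j$ steps under $\pi_\theta$ and $\pi_0$ is
\[
\prod_{t<j}\exp\big((|A_t|^2-|A_t-\mu_t|^2)/2\big)\le e^{R^2/2}.
\]
Summing over the number $j$ of active steps shows that the law of $X$ is bounded above by a finite measure $\nu$ that does not depend on $\theta$. By successive conditioning, the stack $\mathbf X$ of these matrices over the $\ell$ episodes has law at most $\nu^{\otimes\ell}$. As this measure is finite, there is $s>0$, independent of $k$ and $\theta_0$, such that $\mathbf X$ has a singular value in $(0,s)$ with probability at most $\varepsilon/2$.

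Let $\Xi$ be the sum of all $|\xi_t|$ in these episodes. Each parameter used in them is within $\alpha\sqrt{\bar\kappa}\,\Xi$ of $\theta_k$. So every row of $\mathbf X\theta_k$ has norm at most $R+(1+\alpha\bar\kappa)\Xi$. Outside the event above, $|\Pi_{k,\ell}\theta_k|\le|\mathbf X\theta_k|/s$. The law of $\Xi$ is fixed, and \eqref{eq_tight} follows.

Now put $J=\lceil d/\varepsilon\rceil$ and choose integers $1=\ell_0<\dots<\ell_J$ with $\ell_{i+1}\ge M(\ell_i)^2/\varepsilon$. For $n>\ell_J$, draw $k$ independently and uniformly from $\{\ell_J,\dots,n\}$. The spaces $\mathcal V_{k,\ell_i}$ increase with $i$, and at most $d$ inclusions are strict. Hence some $i<J$ satisfies
\[
\Prob(\mathcal V_{k,\ell_i}\ne\mathcal V_{k,\ell_{i+1}})\le\varepsilon .
\]
Write $\ell=\ell_{i+1}$. The columns of $\theta_k-\theta_{k-\ell}$ lie in $\mathcal V_{k,\ell}$, so
\[
\bar Y:=\frac1\ell\sum_{j=k-\ell}^{k-1}Y_j=\frac{|\theta_k|^2-|\theta_{k-\ell}|^2}{\ell}\le\frac{|\Pi_{k,\ell}\theta_k|^2}{\ell}.
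\]
By \eqref{eq_tight} at $\ell_i$, we have $\bar Y\le\varepsilon$ with probability at least $1-2\varepsilon$. Since $\E\bar Y^2\le C^2$, it follows that $\E\bar Y\le\varepsilon+C\sqrt{2\varepsilon}$.

Finally, $\E\bar Y$ is a convex combination of $\E Y_0,\dots,\E Y_{n-1}$ in which all but at most $2\ell_J$ weights equal $1/(n-\ell_J+1)$. It thus differs from $\langle\Delta|\theta|^2\rangle_n$ by $O(C\ell_J/n)$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm_floor}. Insert Lemmas~\ref{lem_pull} and~\ref{lem_noise} in \eqref{eq_virial} and average over iterations. Jensen's inequality and Lemma~\ref{lem_growth} give
\[
2\psi(\langle F\rangle_n)\ge\alpha mT\big(\kappa-5\bar\kappa\sqrt{\langle F\rangle_n}\big)-o(1),
\]
uniformly in $\theta_0$. So for every $\varepsilon>0$ there is $n_0$ such that
\begin{equation}\label{eq_block}
\langle F\rangle_n\ge\delta_0-\varepsilon\quad\text{for all }n\ge n_0\text{ and all }\theta_0 .
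\end{equation}
This proves $\underline\delta\ge\delta_0$. Split the episodes into blocks of length $n_0$. By the Markov property and \eqref{eq_block}, the unsafe fraction of each block has conditional mean at least $\delta_0-\varepsilon$ given the past. The strong law for bounded martingale differences gives the almost sure claim.
\end{proof}

The size of the floor is governed by the ratio $c=\alpha\kappa mT/(2R)$. Suppose that $c\to0$, that $\bar\kappa/\kappa$ stays bounded, and that $\log(1/c)=o(R^2)$. Dividing \eqref{eq_floor} by $2R$ gives $L\sim\log(1/c)$ and
\begin{equation}\label{eq_asym}
\delta_0=(1+o(1))\,\frac{c}{\sqrt{2\log(1/c)}} .
\end{equation}
Doubling the action range thus only about halves the floor, whereas $F^\star$ can decay like $e^{-\Theta(R^2)}$. Averaging $B$ episodes per update replaces $\alpha$ by $\alpha/B$ in \eqref{eq_floor}. Indeed, Lemma~\ref{lem_noise} loses a factor $B$, and Lemma~\ref{lem_growth} applies to batches in place of episodes. The floor also persists when a reward is present and safety is weighted heavily.

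\begin{corollary}\label{cor_reward}
Let Assumption~\ref{ass} hold with $w_t=G$. Let the reward be bounded and let $\hat\nabla V$ be the REINFORCE estimate. Fix $\alpha,\varepsilon>0$. For all sufficiently large $\lambda$ and every $\theta_0$, the update \eqref{eq_full} has $\underline\delta\ge\delta_0-2\varepsilon$.
\end{corollary}
\begin{proof}
Run \eqref{eq_full} and \eqref{eq_update} from the same point. By Pinsker's inequality, episodes of $\pi_\theta$ and $\pi_{\theta'}$ can be coupled to differ with probability $O(|\theta-\theta'|)$. When they agree, the two values of $g$ differ by at most $\bar\kappa T|\theta-\theta'|$. Also, $\E|\hat\nabla V|$ is bounded uniformly in $\theta$. By induction, the first $n_0$ episodes of the two runs agree with probability $1-O(1/\lambda)$, uniformly in the starting point. Now apply \eqref{eq_block} to each block.
\end{proof}

\section{Tightness of the Floor}\label{sec_tight}
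Call the policy \emph{feedforward} if the state records the time and $x_0,\dots,x_{T-1}$ are the standard basis of $\Real^T$. Then $\kappa=\bar\kappa=1$, and the action sequence is $\theta+\xi\in\Real^D$ with $D=mT$. The estimate of~\cite{chen23} becomes $g=G\xi$. For this class we determine the floor for all values of $c=\alpha D/(2R)$.

Let $I(\delta)=\varphi(\Phi^{-1}(\delta))$, which is concave and symmetric about $1/2$. The ratio $\varphi/\Phi$ decreases strictly from $\infty$ to $0$. Define $y_c$ by $\varphi(y_c)=c\,\Phi(y_c)$ and set $\delta(c)=\Phi(-y_c)$. Then $I(\delta)\ge c(1-\delta)$ if and only if $\delta\ge\delta(c)$.

\begin{theorem}\label{thm_tight}
Consider \eqref{eq_update} with a feedforward policy, $g=G\xi$ and $0<\alpha\le1$.

(i) Under Assumption~\ref{ass}, if $|\theta_0|\le R$, then for every $n$
\[
I(\langle F\rangle_n)\ge c\Big(1-\langle F\rangle_n-\frac1{\sqrt{2D}}\Big)-\frac{R}{2\alpha n}.
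\]
In particular, $\underline\delta\ge\delta(c)-o(1)$ as $D\to\infty$ with $c$ fixed.

(ii) Fix $c>0$ and let $m=1$, $R=\alpha T/(2c)$ and $\theta_0=0$. Let the state be $(t,Q_t)$, and let it be safe when $Q_t\le R^2$. Then
\[
\lim_{\alpha\to0}\limsup_{T\to\infty}\overline\delta=\delta(c).
\]
\end{theorem}

\begin{proof}
(i) After a safe episode, the new parameter is a convex combination of $\theta$ and the action sequence. Hence $|\theta_k|\le R$ for all $k$. The integral of a standard Gaussian over an event of probability $1-F$ is at least $-I(F)$, so $\E[G\,\theta\cdot\xi]\ge-RI(F)$. Since $G$ has variance at most $1/4$ and $|\xi|^2$ has variance $2D$, we also have $\E[G|\xi|^2]\ge D(1-F)-\sqrt{D/2}$. Insert these bounds in \eqref{eq_virial}, and use \eqref{eq_tel} and the concavity of $I$.

(ii) By (i), only the upper bound remains. Fix $\alpha$ and put $b=c/\alpha=T/(2R)$. Define the margin
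\[
y=\frac{R^2-T-|\theta|^2}{2R}\in[-b,\infty).
\]
Write $\theta\cdot\xi=|\theta|N$ with $N$ standard Gaussian. Let $\rho=|\theta|/R$ and $\zeta=(|\xi|^2-T)/(2R)$. Then $G=\one(\rho N+\zeta\le y)$, and the next margin is
\[
y'=y-\alpha G(\rho N+c+\alpha\zeta).
\]
Here $\E\zeta^2=b/R$ and $\rho^2=1-2(b+y)/R$. As $T\to\infty$, the increment therefore converges in $L^1$, uniformly for bounded $y$, to that of
\begin{equation}\label{eq_limit}
y'=y-\alpha\one(N\le y)(N+c).
\end{equation}
Let $\Delta_\infty$ be the drift under \eqref{eq_limit}. If $h$ is Lipschitz on $[-b,\infty)$ and vanishes for large $y$, then $\Delta h-\Delta_\infty h\to0$ uniformly. For large $y$ this holds because both drifts are $O(y^{-2})$ by Chebyshev's inequality. Likewise $F(\theta)-\Phi(-y)\to0$ uniformly. Write $\langle\cdot\rangle=\limsup_T\limsup_n\langle\cdot\rangle_n$. Such an $h$ is bounded, so \eqref{eq_tel} yields $\langle-\Delta_\infty h\rangle=0$.

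First take $h_1=(-c-y)_+$. If $N\le y$, then \eqref{eq_limit} gives $y'+c\ge(1-\alpha)(y+c)$. Thus $\Delta_\infty h_1\le-\alpha\Phi(-b)h_1$, and $\langle h_1\rangle=0$.

Next take $h_2=(y_c-y)_+^2$. The increment in \eqref{eq_limit} has mean $\alpha(\varphi(y)-c\Phi(y))$ and second moment at most $\alpha^2(1+c^2)$. Therefore $\Delta_\infty h_2\le-2\alpha f+\alpha^2(1+c^2)$, where
\[
f(y)=(y_c-y)_+\big(\varphi(y)-c\Phi(y)\big)\ge0 .
\]
It follows that $\langle f\rangle\le\alpha(1+c^2)/2$.

The function $f$ is continuous, positive for $y<y_c$, and independent of $\alpha$. Also $h_1\ge1$ for $y\le-c-1$. So for each $\varepsilon>0$ there is $C_\varepsilon$, independent of $\alpha$, with $\one(y\le y_c-\varepsilon)\le h_1+C_\varepsilon f$. Consequently
\[
\langle F\rangle\le\Phi(\varepsilon-y_c)+C_\varepsilon\alpha(1+c^2)/2 .
\]
Let $\alpha\to0$ and then $\varepsilon\to0$.
\end{proof}

Since $\delta(c)\sim c/\sqrt{2\log(1/c)}$ as $c\to0$, neither the logarithm nor the constant in \eqref{eq_asym} can be improved. At the other extreme, $\delta(c)\to1$ as $c\to\infty$. Training can therefore make almost every episode unsafe, although the initial policy in (ii) fails with probability $e^{-\Theta(T^2)}$.

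\section{The Effect of Baselines}\label{sec_baselines}
We now compare three estimates with the same mean. Let the policy be feedforward, and suppose that an episode is safe exactly when its action sequence, in the original units, lies in a convex body $K_0\subset\Real^D$. An integrator with a compact convex safe set is an example. In our units $G=\one(\theta+\xi\in K)$, where $K=K_0/\sigma$.

The case $\alpha=1$ explains the floor. There \eqref{eq_update} with $g=G\xi$ is the Metropolis random walk on $K$, whose invariant law is uniform. It has no preference for the deep interior of $K$. The last estimate below is the leave-one-out estimate~\cite{kool} with two episodes, which moves only when their outcomes differ.

\begin{theorem}\label{thm_baselines}
Fix $K_0$ and $\alpha\in(0,1)$, and let $\theta_0\in K$. As $\sigma\to0$ we have $F^\star=e^{-\Theta(1/\sigma^2)}$, and \eqref{eq_update} behaves as follows.

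(i) If $g=G\xi$, then $\underline\delta=\Omega\big(\sigma/\sqrt{\log(1/\sigma)}\big)$ and $\overline\delta=O(\sigma)$.

(ii) If $g=(G-b)\xi$ for a constant $b\ne0$, then $\underline\delta=1$. This holds for every $\sigma$.

(iii) If $g=\frac12(G-G')(\xi-\xi')$, where primes refer to a second independent episode, then
\[
\overline\delta\le(F^\star)^{(1+\alpha)^{-2}-o(1)} .
\]
\end{theorem}

\begin{proof}
Except in (ii), assume that $\sigma\le1$ is small and let $C$ denote constants that depend only on $K_0$ and $\alpha$. Put $P=1-F$ and $z=\Phi^{-1}(P)$.

Ehrhard's inequality~\cite{ehrhard} states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski combinations of convex sets. Applied to translates of $K$, it shows that $z(\theta)$ is concave. Let $\theta^\star$ maximize $z$, with value $z^\star$. All three estimates have mean $\nabla P=\varphi(z)\nabla z$, so
\begin{equation}\label{eq_ehr}
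\Delta|\theta-\theta^\star|^2\le-2\alpha\varphi(z)(z^\star-z)+\alpha^2\E|g|^2 .
\end{equation}
The inradius and the diameter of $K$ are both $\Theta(1/\sigma)$. Hence $z^\star=\Theta(1/\sigma)$, which gives the claim on $F^\star$.

Let $s(\theta)$ be the signed distance to the boundary of $K$, negative inside. It is convex and $1$-Lipschitz. Put $H=\exp(s_+^2)$. If $p$ is the point of $K$ nearest to $\theta$, then $K$ contains $p+\sigma(K-p)$. This is a translate of $K_0$ whose points lie within $s_++\operatorname{diam}K_0$ of $\theta$. Integrating the Gaussian density over it yields
\begin{equation}\label{eq_PH}
PH\ge1/C .
\end{equation}
Finally, let $q=2PF$. The standard Gaussian tail bounds give
\begin{equation}\label{eq_mills}
\frac{\varphi(z)}{C(1+|z|)}\le q\le\varphi(z)\min\Big\{C,\frac2{|z|}\Big\}.
\end{equation}

(i) The lower bound is \eqref{eq_asym} with $R=\Theta(1/\sigma)$. For the upper bound, the iterates stay in $K$ by convexity. There \eqref{eq_PH} and \eqref{eq_mills} give $F\le C\varphi(z)$. Separating the cases $z\le z^\star/2$ and $z>z^\star/2$,
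\[
F\le(C/z^\star)\,\varphi(z)(z^\star-z)+\Phi(-z^\star/2).
\]
By \eqref{eq_tel} and \eqref{eq_ehr}, $\limsup_n\langle\varphi(z)(z^\star-z)\rangle_n\le\alpha D/2$. The claim follows.

(ii) The function $h=\sqrt{1+|\theta|^2}$ is $1$-Lipschitz, and the eigenvalues of its Hessian are at least $h^{-3}$. Thus, for some $a>0$,
\[
\Delta h\ge\E h(\theta-\alpha b\xi)-h(\theta)-\alpha\E[G|\xi|]\ge ah^{-3}-\alpha\sqrt{DP}.
\]
Since $P$ has Gaussian decay, $\Delta h>0$ on $\{h>h_0\}$ for some $h_0$. The drift of $(h-h_0)_+$ is then nonnegative everywhere and positive on that set.

Suppose that an invariant probability measure exists. An integrable increment of a stationary sequence has mean zero, by truncation and dominated convergence. So the measure gives no mass to $\{h>h_0\}$. This is impossible, because from every $\theta$ a large $\xi$ leads to that set.

The chain is Feller, as one sees by integrating over the action sequence $\theta+\xi$. For a Feller chain without an invariant probability measure, the averaged laws of the iterates give vanishing mass to every compact set~\cite[Theorem 12.1.2]{meyn}. Since $P$ vanishes at infinity, $\langle P\rangle_n\to0$.

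(iii) The parameter moves only on $\{G\ne G'\}$, which has probability $q$. The variable $\chi=|\xi-\xi'|^2/2$ has $\E e^{\chi/4}=2^{D/2}$. Jensen's inequality gives $\E[\chi\mid G\ne G']\le4\log(2^{D/2}/q)$. Together with \eqref{eq_mills},
\[
\E|g|^2\le q\big(D+2\log(1/q)\big)\le2\varphi(z)(|z|+C_1)
\]
for a constant $C_1$. By \eqref{eq_ehr},
\[
\Delta|\theta-\theta^\star|^2\le-2\alpha\varphi(z)\big(z^\star-z-\alpha|z|-C_1\big).
\]
Let $z_1=(z^\star-C_1-1)/(1+\alpha)>0$. The last factor is at least $1$ for $z\le z_1$, and at least $-z^\star-C_1$ otherwise. Therefore \eqref{eq_tel} implies
\begin{equation}\label{eq_phi}
\limsup_n\langle\varphi(z)\rangle_n\le(z^\star+C_1+1)\varphi(z_1).
\end{equation}

It remains to control the time spent far outside $K$, where $\varphi(z)$ is also small. Put $\beta=\alpha/2<1/2$. By symmetry we may condition on $G=1$ and $G'=0$. The next parameter is then $\theta^+=\theta+\beta\xi-\beta\xi'$ with $\theta+\xi\in K$, and so
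\[
s(\theta^+)\le(1-\beta)s(\theta)+\beta|\xi'| .
\]
If $s(\theta)\ge0$, then $F\ge1/2$ and $H(\theta^+)\le H(\theta)^{1-\beta}e^{\beta|\xi'|^2}$. The conditional mean of $H(\theta^+)$ is thus at most $CH(\theta)^{1-\beta}$.

If $s(\theta)=-u<0$, then $F\ge\Phi(-u)$, $|\xi'|\ge u$ and $s(\theta^+)\le(|\xi'|-u)/2$. In polar coordinates with $|\xi'|=u+v$, the conditional mean of $H(\theta^+)$ is at most
\[
\frac{Ce^{-u^2/2}}{\Phi(-u)}\int_0^\infty(u+v)^{D-1}e^{-v^2/4}\,dv\le C(1+u)^D .
\]
Since $u\le C/\sigma$, in both cases the conditional mean is at most $C\sigma^{-D}H^{1-\beta}\le H/2+M$, where $M=(2C\sigma^{-D})^{1/\beta}$. Hence $\Delta H\le q(M-H/2)$. By \eqref{eq_PH} we have $F\le CqH$, so \eqref{eq_tel} and \eqref{eq_mills} yield
\[
\overline\delta\le C\limsup_n\langle qH\rangle_n\le CM\limsup_n\langle\varphi(z)\rangle_n .
\]
By \eqref{eq_phi}, this is at most $\varphi(z_1)$ times a polynomial in $1/\sigma$. Since $\log F^\star\sim-(z^\star)^2/2$, the proof is complete.
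\end{proof}

Part (ii) shows that the zero update on unsafe episodes has a benefit: among constant baselines, only $b=0$ keeps the parameters from wandering away. This is a long-run statement, and the escape may take very long when $b$ is near one.

\section{Navigation Example}\label{sec_example}
We evaluate Theorem~\ref{thm_floor} on the task of~\cite{chen23}, with the reward term switched off and with exits from the map $[0,10]^2$ counted as unsafe. The dynamics are $s_{t+1}=s_t+0.05\,a_t$, with $m=2$, $T=20$ and action variance $\sigma^2=0.5$. A safe step has length at most $10\sqrt2$, so $|A_t|\le400$ in our units and $R=400\sqrt{20}$.

The features are radial basis functions of bandwidth $0.5$ on a lattice of spacing $0.25$. Thus $|x(s)|^2$ is a product of two sums of the form $\sum_{i=0}^{40}e^{-(u-i)^2/4}$. Each sum is at most $3.6$, and it is at least $2.25$ on the map. We may take $\kappa=5$ and $\bar\kappa=13$. The values $\eta=0.002$ and $\lambda=6$ used in~\cite{chen23} give $\alpha=0.024$.

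At $\delta=2\cdot10^{-4}$ the left side of \eqref{eq_floor} is below $3.3$ and the right side is above $3.9$. Hence $\delta_0>2\cdot10^{-4}$.

For comparison, the unit disc around the initial state $(1,8.5)$ is safe. Under $\theta=0$, each coordinate of the final position has variance $0.025$. L\'evy's maximal inequality gives $F(0)\le2e^{-20}<5\cdot10^{-9}$. Starting from this policy and training for safety alone therefore multiplies the long-run frequency of failure by more than $40{,}000$, with or without an exact critic.

\section{Conclusions}
At a constant step size, the gradient estimates of~\cite{chen23,chen24} impose a floor on the failure rate of Gaussian policies in every environment that satisfies Assumption~\ref{ass}. We identified this floor with its optimal leading constant. On convex problems with feedforward policies, constant baselines make the long-run rate worse, while a two-episode baseline recovers the optimal exponent up to the factor $(1+\alpha)^2$.

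Our bounds concern the policies executed during training, with a fixed covariance and a mean that is linear in the parameters. They do not cover decreasing step sizes or averaged iterates, and the reward term is treated only for large penalties. Extending the two-episode guarantee to obstacles and state feedback remains open.

\end{document}
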